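# Multiway Information Coupling of Punctured Turbo Codes Achieves Erasure Capacity with Polylogarithmically Many Decoder Calls per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially information coupled turbo codes let code blocks share information bits while the turbo encoder and decoder stay unchanged. In this paper, we ask how far this method can go on the binary erasure channel when a bit may be shared by any number of blocks. The target is a fraction $1-\Delta$ of capacity with bit erasure probability at most $\Delta$. The constituent is any fixed rate-1/2 recursive encoder with a feedback polynomial of full degree.

If the shared bits occupy uniformly random positions, we show by density evolution that every coupling pattern and schedule, with or without random puncturing, needs $\Omega(1/\Delta)$ decoder calls per block on average. By choosing the positions, we reduce this to $O(\log^3(1/\Delta))$. The construction needs long blocks, a spreading interleaver, and either a very low channel capacity or heavy random puncturing. If the puncturing is also designed, and removes all parity of one constituent, then the decoder processes $O(\log^7(1/\Delta))$ trellis sections per information bit at any fixed erasure probability, and $\Omega(\log(1/\Delta))$ are necessary. The results are asymptotic and use very many blocks.

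## I. Introduction

Spatial coupling improves the iterative decoding thresholds of low-density parity-check (LDPC) codes [1] and turbo-like codes [2]. Partially information coupled turbo codes (PIC-TCs) [3] obtain a coupling gain from an existing turbo codec. Some information bits are fed to two code blocks (CBs), and the ordinary turbo decoder is called repeatedly on each CB.

Qiu, Wu, Xie and Yuan [4] analyzed PIC-TCs on the binary erasure channel (BEC) by density evolution (DE) and reported a gap to capacity of about 0.02. Later numerical work reached 0.0018 with information coupling and 0.0002 with parity coupling [5]. In [6], a fraction $1-R/(R+q)$ of capacity was proved achievable at rate $R$ with $q$-fold repetition. That proof is for two-state constituents, coupled separately rather than through a common turbo encoder; see also the survey [7]. All these thresholds allow unlimited iterations.

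Khandekar and McEliece [8] conjectured that the number of iterations grows as the inverse of the gap $\Delta$ to capacity. Sason and Wiechman [9] proved an $\Omega(1/\Delta)$ bound for LDPC and accumulate-based ensembles under flooding, assuming a nonvanishing fraction of degree-two nodes. It is therefore natural to ask whether information coupling can bring a given turbo codec to capacity, and whether this costs $1/\Delta$ decoder calls per CB.

In this paper, we show that capacity is achievable and that the cost depends on *where the shared bits sit inside a CB*, which the DE of [4] averages out. We allow arbitrary sharing among many CBs.

- With uniformly random positions and at most random puncturing, $\Omega(1/\Delta)$ calls are necessary (Theorem 1).
- With chosen positions, $O(\log^3(1/\Delta))$ calls suffice on average, for long CBs with a spreading interleaver, when the fraction of received parity bits is polynomially small in $\Delta$ (Theorem 2).
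- With designed puncturing as well, the total work per information bit is polylogarithmic at every fixed erasure probability (Theorem 3).

To our knowledge, neither construction has appeared before, but both use familiar ideas. Decoding trellis inputs in layers, with one BCJR pass per layer, is multistage decoding [10], [11]. Those schemes need a capacity-achieving code for each layer, whereas here only repetition is available. The dyadic order of our layers is known from binary-weighted interleaving [11] and conflict-free coloring [12]. Our recursion on independent copies follows the analysis of polar codes [13], and the shrinking cascade follows [14]. The lower bounds adapt the staircase argument of [9] and the density argument of [15].

## II. Information Coupled Turbo Codes

In this section, we define the class of codes and the measures of decoding effort.

### A. Encoding

The component is a turbo code with $K$ inputs, an interleaver $\pi$, and two identical constituent encoders $(1,g_1/g_0)$, called upper and lower. The polynomials are coprime, $g_0(0)=1$, and $\nu=\deg g_0\ge\max(1,\deg g_1)$. This includes the $(1,5/7)$ encoder of [4] and the LTE encoder. Encoders start in the zero state and no tail bits are sent.

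A minimal realization has the form $s_{i+1}=As_i+u_i\mathbf b$, $v_i=\mathbf c^{\mathsf T}s_i+du_i$, where $A$ is an invertible $\nu\times\nu$ binary matrix. Count positions from any origin and put $\sigma_i=A^{-i}s_i$, $e_i=A^{-i-1}\mathbf b$ and $\phi_i=\mathbf c^{\mathsf T}A^i$. Then

$$\sigma_{i+1}=\sigma_i+u_ie_i,\qquad v_i=\phi_i(\sigma_i)+du_i. \tag{1}$$

The sequences $e_i$ and $\phi_i$ have period $T$, the order of $A$. By minimality, any $\nu$ consecutive $e_i$ form a basis of $\mathbb F_2^\nu$, and any $\nu$ consecutive $\phi_i$ form a basis of its dual.

A coupled code has $N$ information bits and $L$ CBs. The *pattern* assigns each information bit to a nonempty set of CBs. The *placement* gives it one input position in each of them. All other inputs are zero. Each information bit is sent once, together with $M$ parity bits in total, so the rate is $R=N/(N+M)$. Under random puncturing, $M$ denotes the expected number. The PIC-TCs of [4] are the case where the CBs form a chain and each bit enters at most two.

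### B. Decoding

The channel is the BEC with erasure probability $\epsilon\in(0,1)$. A *call* gives the turbo decoder the received parity and the currently known inputs of one CB, and runs at least one turbo iteration. Each BCJR pass recovers every input determined by the data available to it. Recovered bits become known to all CBs. A *schedule* is a fixed finite sequence of calls.

Let $k$ be the average number of calls per CB, and let $P_b$ be the final bit erasure probability. The *work* $\omega$ is the number of trellis sections processed per information bit. A turbo iteration processes $2K$ sections, so $\omega\ge 2kLK/N\ge2k$.

For $\Delta\le1/2$, a scheme is **$\Delta$-good** if $R\ge(1-\Delta)(1-\epsilon)$ and $P_b\le\Delta$. The rate condition holds whenever

$$(1-\epsilon)M\le(1+\Delta)\epsilon N. \tag{2}$$

Conversely, a $\Delta$-good scheme has $(1-\epsilon)M\le(\epsilon+2\Delta)N$. For such a scheme and any $\beta\in[0,1]$,

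$$N(\epsilon-P_b)\le(1-\beta)(1-\epsilon)M\quad\Longrightarrow\quad \beta\le3\Delta/\epsilon. \tag{3}$$

## III. Performance Limits of Information Coupling

In this section, we first derive a bound for all placements. We then use DE to obtain a much stronger bound for uniform placement.

### A. A Bound for All Placements

**Lemma 1.** *For any pattern, placement, interleaver and fixed puncturing pattern with $M>0$, the left inequality in (3) holds with*

$$\beta=\frac{(1-\epsilon)^{(\nu+1)(1+4LK/M)}}{2(\nu+1)}.$$

*Proof.* By taking disjoint copies of the scheme, assume that $\nu+1$ divides $M$. Lay the $2L$ trellises end to end and cut the transmitted parity bits into consecutive groups of $\nu+1$. The groups span disjoint intervals, so at least half span at most $4(\nu+1)LK/M$ positions.

The bits of a group are linear in the inputs of its interval and the $\nu$ state bits at its start. Some nonzero combination of them therefore depends only on those inputs. If the group is received, and those inputs are all received or zero, this is a linear relation among received symbols. Relations from different groups involve disjoint parity bits and are linearly independent.

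The expected rank of the received symbols is thus at most $(1-\epsilon)(N+M)-\beta M$. It is also at least $N(1-P_b)$. ∎

**Corollary 1.** *For fixed $\epsilon$ and $\nu$, every $\Delta$-good scheme with a fixed puncturing pattern has $\omega=\Omega(\log(1/\Delta))$ as $\Delta\to0$.*

*Proof.* Delete the CBs that are never called. This does not lower the rate, the proof of Lemma 1 still applies, and now $2LK\le\omega N$. For $\Delta\le\epsilon/2$, the rank bound gives $M\ge\epsilon N/2$, so $LK/M\le\omega/\epsilon$. Apply Lemma 1 and (3). ∎

### B. Density Evolution for Uniform Placement

Fix $L$, and let $a_SK$ bits be shared by exactly the CBs in $S\subseteq\{1,\dots,L\}$. In the *uniform ensemble*, the inputs of each CB are arranged by an independent uniform permutation and $\pi$ is uniform. Upper and lower parity bits are kept independently with probabilities $\rho_U$ and $\rho_L$, not both zero. Put

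$$\theta_U=\rho_U(1-\epsilon),\qquad \theta_L=\rho_L(1-\epsilon),\qquad \theta=\max(\theta_U,\theta_L).$$

Let $F_U(z)$ and $F_L(z)$ be the extrinsic erasure probabilities of the BCJR decoders when each input is unknown with probability $z$. For a fixed schedule and $K\to\infty$, the erasure probabilities converge to the following DE values [2], [16, Ch. 6]. CB $t$ has outputs $p_{U,t}$ and $p_{L,t}$, initially 1. With $p_t=p_{U,t}p_{L,t}$, define

$$x_t=\epsilon\sum_{S\ni t}a_S\prod_{s\in S\setminus\{t\}}p_s,\qquad \Psi=\epsilon\sum_Sa_S\prod_{s\in S}p_s. \tag{4}$$

A call to CB $t$ alternates the updates $p_{U,t}\leftarrow F_U(x_tp_{L,t})$ and $p_{L,t}\leftarrow F_L(x_tp_{U,t})$. The number of unrecovered bits, divided by $K$, is $\Psi$.

Let $(p_U(x),p_L(x))$ be the largest fixed point of these updates at input $x$, and put $h(x)=p_U(x)p_L(x)$. These functions are nondecreasing. Since $x_t$ never increases, we always have $p_t\ge h(x_t)$.

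We use the area theorem [17] in the following form. Suppose that $Y$ is an observation of $K$ independent uniform bits $\mathbf u$, each of which is also revealed independently with probability $1-x$. The average probability that a bit is determined extrinsically, integrated over $x\in[0,1]$, equals $I(\mathbf u;Y)/K$ when $Y$ consists of linear functions of $\mathbf u$. Iterative decoding is no better than optimal decoding, so

$$\int_0^1(1-F_U)\le\theta_U,\qquad\int_0^1(1-F_L)\le\theta_L,\qquad\int_0^1(1-h)\le\theta_U+\theta_L. \tag{5}$$

**Lemma 2.** *There is $\kappa\in(0,1]$, depending only on the encoder, such that if $\theta\le1/(10T)$, then*

$$h(x')-h(x)\ge\kappa(x'-x)/\theta\qquad\text{for }4\theta\le x<x'\le5\theta.$$

*Proof.* Assume $\theta_U=\theta$. Let $W=\lceil1/\theta\rceil$ and $0\le z<z'\le5\theta$. Give each input $i\ne0$ an independent uniform label $\xi_i\in[0,1]$, and call it unknown at level $z$ if $\xi_i<z$. Consider three independent events.

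1. No parity bit in $[0,W]$ is received.
2. Each of $[-W,-1]$ and $[W+1,2W]$ contains received parity bits in all the residues $0,\dots,\nu-1$ modulo $T$.
3. Some multiple $j$ of $T$ in $[1,W]$ has $\xi_j\in[z,z')$, and all other labels in $[-W,2W]$ are at least $z'$.

Their probabilities are at least $(1-\theta)^{W+1}$, $(1-e^{-1/(2T)})^{2\nu}$ and $\lfloor W/T\rfloor(z'-z)(1-5\theta)^{3W}$. The product is at least $\kappa_0(z'-z)/\theta$, where $\kappa_0>0$ depends only on the encoder.

Suppose all three events occur. At level $z$, (1) determines $\sigma_0$ and $\sigma_1$, and hence $u_0$. At level $z'$, flipping both $u_0$ and $u_j$ changes no observation, because $e_0=e_j$. By monotonicity,

$$F_U(z')-F_U(z)\ge\kappa_0(z'-z)/\theta.$$

By (5), both transfer functions are at least $1-\theta/z$. For $x\ge4\theta$, the updates therefore preserve $p_U,p_L\ge1/2$. Writing $p=p_L(x)$, we obtain

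$$h(x')-h(x)\ge p\,[F_U(x'p)-F_U(xp)]\ge\kappa_0(x'-x)/(4\theta).\qquad∎$$

**Theorem 1.** *There is $c_1>0$, depending only on the encoder, with the following property. For every $\epsilon$, $\rho_U$, $\rho_L$, pattern and schedule, a uniform ensemble that is $\Delta$-good in the limit $K\to\infty$ satisfies*

$$k+1\ge c_1\epsilon/\Delta.$$

*Proof.* If $\theta>1/(10T)$, then both $1-\epsilon$ and $\lim M/(LK)=\rho_U+\rho_L$ exceed $1/(10T)$. Lemma 1, applied conditionally on the puncturing, and (3) then bound $\Delta/\epsilon$ below by a constant.

Now let $\theta\le1/(10T)$. By (4), $\Psi$ is affine in $p_t$ with slope $x_t$. Suppose CB $t$ is called $k_t$ times, with inputs $x^{(1)}\ge\dots\ge x^{(k_t)}$ and resulting outputs $p^{(i)}$. Put $p^{(0)}=1$ and $x^{(k_t+1)}=0$. These calls reduce $\Psi$ by

$$\sum_ix^{(i)}(p^{(i-1)}-p^{(i)})=\sum_i(x^{(i)}-x^{(i+1)})(1-p^{(i)})\le\int_0^1(1-\hat h).$$

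Here $\hat h$ equals $h(x^{(i)})$ on $(x^{(i+1)},x^{(i)}]$ and equals 1 above $x^{(1)}$, so $\hat h\ge h$.

The points $x^{(i)}$ cut $[4\theta,5\theta]$ into at most $k_t+1$ intervals. On such an interval $(a,b)$ we have $\hat h\ge h(b)$, and Lemma 2 gives $\int_a^b(\hat h-h)\ge\kappa(b-a)^2/(2\theta)$. By the Cauchy–Schwarz inequality, these integrals sum to at least $\kappa\theta/(2(k_t+1))$. By (5), CB $t$ therefore reduces $\Psi$ by at most

$$(\theta_U+\theta_L)\Big(1-\frac{\kappa}{4(k_t+1)}\Big).$$

Summing over $t$ and using Jensen's inequality gives the left side of (3) with $\beta=\kappa/(4(k+1))$. ∎

**Remark 1.** The loss in this proof occurs between calls. If the last two unknown bits of a trellis constraint are both supplied by other CBs between two consecutive calls, the constraint is wasted. The placement below is designed to prevent such ties.

## IV. Design and Analysis of Structured Placement

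In this section, we first describe a short piece of trellis in which almost every received parity bit recovers a new information bit. We then couple such pieces and track their erasure probabilities.

### A. Trellis Tiles

A *tile* of depth $J$ is an interval of one constituent trellis. It contains *gaps* $0,\dots,2^J-1$ and *cells* $1,\dots,2^J-1$, with cell $c$ between gaps $c-1$ and $c$. Some positions of each cell are *slots*, numbered $1,2,\dots$, which carry information bits. All other inputs of the tile are known. Nothing is assumed about the trellis outside the tile, and positions in (1) are counted from its start.

The *level* of cell $c$ is the exponent of 2 in $c$. For $J=3$, the levels are $0,1,0,2,0,1,0$. *Layer* $(j,s)$ consists of slot $s$ of every cell of level $j$. Layers are ordered lexicographically.

Let $W_a$ be the span of the functionals $\phi_i$ at the received parity positions of gap $a$. For a cell $c$ of level $j$, put

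$$W_c^-=\sum_{a=c-2^j}^{c-1}W_a,\qquad W_c^+=\sum_{a=c}^{c+2^j-1}W_a,\qquad U_c=W_c^-\cap W_c^+.$$

Each slot is marked *open* or *closed*. Write $e(s)$ for the vector in (1) at slot $s$ of cell $c$, and let

$$V_s=U_c^\perp+\operatorname{span}\{e(r):r\ge s,\ r\text{ open}\}.$$

Slot $s$ is *solved* if $V_s\ne V_{s+1}$. Only open slots can be solved.

**Lemma 3.**

*(a) If all closed slots and all earlier layers are known, one BCJR pass recovers every solved slot of the current layer.*

*(b) Cell $c$ has at most $\dim U_c$ solved slots, with equality if the vectors of its open slots span $\mathbb F_2^\nu$.*

*(c) $\sum_a\dim W_a-\nu\le\sum_c\dim U_c\le\sum_a\dim W_a$.*

*Proof.* (a) Apart from $c$, every cell between gaps $c-2^j$ and $c+2^j-1$ has level below $j$, so its inputs are known. By (1), the left gaps determine $\phi(\sigma)$ at the start of cell $c$ for all $\phi\in W_c^-$. The right gaps determine it at the end of the cell for all $\phi\in W_c^+$. Hence, with $u(r)$ the bit in slot $r$, the sum $\sum_ru(r)\phi(e(r))$ is known for every $\phi\in U_c$.

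If $s$ is solved, choose $\phi$ that vanishes on $V_{s+1}$ and has $\phi(e(s))=1$. Then $\phi\in U_c$. In the sum, earlier slots and closed slots are known, and later open slots have coefficient zero. This determines $u(s)$.

(b) The number of solved slots is $\dim V_1-\dim U_c^\perp$.

(c) The cells are the internal nodes of a binary tree whose leaves are the gaps. At each node,

$$\dim U_c=\dim W_c^-+\dim W_c^+-\dim(W_c^-+W_c^+).$$

The sum over $c$ telescopes to $\sum_a\dim W_a-\dim\sum_aW_a$. ∎

### B. Encoding and Decoding of the Base Scheme

We now build a *base scheme*, in which each tile can be called separately. Section V packs its tiles into CBs. The parameters are $\delta\le1/8$, a target density $p_*\le1/2$, a positive integer $Q$, and a power of two $\bar n$. There are two kinds of tiles.

A *stage tile* has depth $J$, receives $\mu$ parity bits on average, and satisfies

$$\sum_c\mathbb E\dim U_c\ge(1-3\delta)\mu. \tag{6}$$

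Its cells are filled with *bases*, that is, groups of $\nu$ slots whose vectors form a basis of $\mathbb F_2^\nu$.

A *clean-up tile* has slots in only one cell $c$, and $\dim U_c=\nu$ with probability at least $c_0>0$.

Put

$$\ell=\Big\lceil\ln\frac{2^\nu}{\delta}\Big\rceil,\quad \ell'=\Big\lceil\frac{\ell}{\epsilon}\Big\rceil,\quad \alpha=\frac{\mu}{2^{J+2}\nu^2\ell},\quad D=\Big\lceil\frac{\ln(1/p_*)}{\alpha}\Big\rceil,\quad G=\Big\lceil\log_2\frac1{p_*}\Big\rceil,$$

and require

$$\bar n\ge\min\{\ell/p_*,\ 2D\ell'\}. \tag{7}$$

A *pool* of density $p$ is a set of information bits whose marks are independent, each open with probability $p$. Marks are functions of the erasure pattern and are used only in the analysis. A newly introduced information bit is called *fresh*, and it is open if the channel erases it.

Each pool has a generation $i$ and an age $a$. We apply Algorithm 1 to a root pool of $N_0$ fresh bits with $(i,a)=(0,0)$.

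> **Algorithm 1: Coupling a pool with parameters $(p,i,a)$**
>
> 1. If $p<p_*$, $a=D$ or $i=G$, *retire* the pool: attach clean-up tiles as described below, and stop.
> 2. If $p\ge\ell/\bar n$, form a *plain stage*. Distribute the pool over new identical stage tiles with $n$ bases per cell, where $n$ is the least power of two with $n\ge\ell/p$.
> 3. Otherwise form a *padded stage*. Each cell of the new identical tiles gets $\ell'$ bases of fresh bits, numbered first, followed by $\bar n$ bases from the pool.
> 4. For each cell $c$ and slot $s$, collect the bits at $(c,s)$ in all tiles of the stage into a *child*. A bit is open in the child if it was open and is not solved.
> 5. Label children of pool bits $(i,a+1)$ and children of fresh bits $(i+1,0)$. Apply Algorithm 1 to every child.

The tiles of a stage use disjoint sets of independent marks and independent parity erasures. Each child takes one bit from each tile, so it is again a pool. Different children may be dependent, but they are never combined. Densities are deterministic, so the resulting pattern does not depend on the channel output.

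For a retired pool, let $\hat p=\max(p,p_*)$, and let $n'$ be the largest power of two not exceeding $\max(1,1/(2\hat p))$. Index its bits by $\{0,\dots,n'-1\}\times\mathbb Z_q$, where $q\ge Qn'$. For each $r\in\{0,\dots,Q-1\}$ and $b\in\mathbb Z_q$, put the line

$$\{(x,b+rx):0\le x<n'\}$$

into its own clean-up tile. Each bit lies on $Q$ lines. Two such lines have no other common bit, because $0<|(r-r')(x-x')|<q$ whenever $r\ne r'$ and $x\ne x'$.

To make all divisions exact, let $n_*$ be the least power of two with $n_*\ge1/p_*$, and take

$$N_0=Qn_*^2\,[\nu(2^J-1)\bar n]^{GD}. \tag{8}$$

The recursion has depth at most $GD$, and each stage divides the pool size by a divisor of the bracket. Every pool size is therefore a multiple of $Qn_*^2$, as the clean-up requires.

> **Algorithm 2: Decoding a pool**
>
> 1. If the pool is retired, call each of its clean-up tiles once, and stop.
> 2. Otherwise, go through the layers of its stage in order. For each layer, call every tile of the stage once, and then apply Algorithm 2 to every child in that layer.

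### C. Evolution of the Erasure Probabilities

**Lemma 4.** *Let $N$ be the total number of information bits in the base scheme. Then $N\le2N_0$, and the following hold.*

*(a) There are at most $\epsilon N/((1-4\delta)\mu)$ stage tiles and at most $16Qp_*N$ clean-up tiles.*

*(b) Algorithm 2, applied to the root, recovers all $N$ bits except with probability at most $N(1-c_0/2)^Q$.*

*(c) Each tile is called at most $J\nu(\bar n+\ell')$ times. If $\bar n\ge\ell/p_*$ and $p_*\le\epsilon/6$, the average number of calls per tile is at most $8J\nu\ell(1+\ln(1/p_*))/\epsilon$.*

*Proof.* Let $N_i$ count the bits of generation $i$. If $\bar n\ge\ell/p_*$, there are no padded stages. Otherwise, each bit enters at most $D$ stages as a pool bit, so (7) gives $N_{i+1}\le D\ell'N_i/\bar n\le N_i/2$. In both cases $N\le2N_0$ and $N_G\le p_*N$.

(a) A nonzero functional is nonzero on some vector of every basis. In a plain stage, the open vectors of a cell thus fail to span with probability at most $2^\nu(1-p)^n\le\delta$. In a padded stage, the fresh bits alone give the same bound. The marks are independent of $U_c$. By Lemma 3 and (6), the expected number of bits solved by a stage tile lies between $(1-4\delta)\mu$ and $\mu$. Only erased bits are solved, each at most once. This bounds the number of stage tiles.

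We next show that each stage reduces the expected number of open bits of its pool by a fraction at least $\alpha$.

A plain tile has at most $2^J\nu np\le2^{J+1}\nu\ell$ open bits on average and solves at least $\mu/2$, which suffices.

In a padded tile, suppose $U_c\ne0$. Every pool basis then has a slot whose vector lies outside $U_c^\perp$. If any such slot is open, some pool slot is solved, because the pool slots are numbered last. Also, $\sum_c\Pr(U_c\neq0)\ge\mu/(2\nu)$ by (6). The expected number of solved pool bits is therefore at least

$$\frac{\mu}{2\nu}(1-e^{-\bar np})\ge\frac{\mu}{2\nu}\cdot\frac{\bar np}{1+\bar np}\ge\frac{\mu\,\bar np}{4\nu\ell}.$$

The tile has at most $2^J\nu\bar np$ open pool bits on average, so the fraction is again at least $\alpha$.

It follows that pools of age $D$ contain at most $(1-\alpha)^DN\le p_*N$ open bits on average. Pools retired for each of the other two reasons also contain at most $p_*N$. Retired pools thus contain at most $3p_*N$ open bits on average.

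The retired pools partition the information bits. One of size $N'$ uses $QN'/n'\le4QN'(p+p_*)$ clean-up tiles. Summing gives $16Qp_*N$.

(b) Fix a bit of a retired pool. Call one of its lines *favorable* if all other bits on it are closed and its tile has $\dim U_c=\nu$. Since $(n'-1)p\le1/2$, this has probability at least $c_0/2$. These events are independent over the $Q$ lines. Except with probability $N(1-c_0/2)^Q$, every bit has a favorable line.

On this event, we claim that Algorithm 2 recovers all bits of a pool and of its descendants, provided the closed bits of the pool are known at the start. For a retired pool, the favorable lines do this. For any other pool, we use induction on the recursion and on the layers. When a layer is reached, all earlier layers are known, and so are all closed slots. By Lemma 3(a), the call recovers the solved bits of that layer. The closed bits of its children are then known, and the induction hypothesis recovers the whole layer. The claim applies to the root, whose closed bits are those delivered by the channel.

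(c) The first bound counts layers. Under the additional assumptions, all stages are plain. Consider a pool of density $p$, and for each of its bits let $p'$ be the density of the child containing that bit. The stage has at most $(2/\mu)\sum_{\rm bits}(p-p')$ tiles, each called at most $2J\nu\ell/p$ times.

Along the successive pools of one bit, $(p-p')/p\le\ln(p/p')$, and the last ratio is at most 1. These ratios sum to at most $1+\ln(1/p_*)$. The stage tiles therefore receive at most

$$4J\nu\ell N(1+\ln(1/p_*))/\mu$$

calls. They solve at least $(\epsilon-3p_*)N\ge\epsilon N/2$ bits on average, so there are at least $\epsilon N/(2\mu)$ of them. Clean-up tiles are called only once, and the bound follows. ∎

## V. Results and Discussions

In this section, we embed the base scheme in turbo CBs, first without any control of the puncturing and then with it. Throughout, $\delta=\Delta/10$, so that $\ell=\Theta(\log(1/\Delta))$.

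### A. Unpunctured and Randomly Punctured Codes

Call a sequence of interleavers *spreading* if, for each fixed $S$, only $o(K)$ pairs $i\ne i'$ have both $|i-i'|<S$ and $|\pi(i)-\pi(i')|<S$. Every family whose spread tends to infinity qualifies. A uniform interleaver has $O(S^2)$ such pairs on average, so the next result also holds for it with probability tending to one.

**Theorem 2.** *There are $\Delta_0,C>0$, depending only on the encoder, with the following property. Let $\Delta\le\min(\Delta_0,\epsilon)$. Let every parity bit be kept independently with probability $\rho\in(0,1]$, where*

$$\theta=\rho(1-\epsilon)\le(\Delta/10)^{10}.$$

*For every spreading sequence of interleavers and all sufficiently large $K$, there is a $\Delta$-good scheme with one turbo iteration per call and*

$$k\le C\epsilon^{-1}\log^3(1/\Delta).$$

*Proof.* All estimates are for sufficiently small $\delta$.

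*Tiles.* Take gaps of length $\gamma=\lceil\delta/\theta\rceil$ and cells of length $w=\lfloor\delta\gamma\rfloor$, and choose $2^J\in[\nu/\delta^2,2\nu/\delta^2)$. A tile occupies a window of length $\Lambda=2^J(\gamma+w)$, so $\mu=\theta\Lambda$. Then $\nu/\delta\le\mu=O(1/\delta)$. Since $\delta\le\theta\gamma\le2\delta$,

$$\mathbb E\dim W_a\ge1-(1-\theta)^\gamma\ge(1-\delta)\theta\gamma.$$

Lemma 3(c) gives $\sum_c\mathbb E\dim U_c\ge\frac{1-\delta}{1+\delta}\mu-\nu$, which implies (6).

A clean-up tile has the same shape and uses only its middle cell. The gaps of either half miss a given residue modulo $T$ among their received parity positions with probability at most $e^{-\nu/(4T\delta)}$. We may therefore take $c_0=1/2$. In all tiles, each basis uses the residues $0,\dots,\nu-1$ modulo $T$, measured from the start of the window.

*Base scheme.* Let $p_*=\delta^6$ and $Q=\lceil\delta^{-2}\rceil$, and let $\bar n$ be the least power of two with $\bar n\ge\ell/p_*$. Then $D=O(\ell^2/\delta)$, and (8) gives $\ln N=O(\ell^4/\delta)$. Let $L$ be the number of tiles. By Lemma 4(a) and $\epsilon\ge\delta$,

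$$\mu L\le\frac{\epsilon N}{1-4\delta}+O(\delta^3)N\le(1+6\delta)\epsilon N. \tag{9}$$

*Placement.* Cut both trellises of a CB into windows of length $\Lambda$. *Reserve* each upper window independently with probability $\delta$. Upper tiles will occupy the unreserved windows. Lower tiles will take their slots only from inputs that lie in reserved upper windows.

Call a lower window *usable* if each of its cells has at least $\bar n$ reserved inputs in each of the $\nu$ required residues. By the spreading property, all but $o(K)$ lower windows draw their inputs from distinct complete upper windows. In such a window, each of these counts is binomial with mean at least

$$\delta\lfloor w/T\rfloor\ge\delta^{-7}/(2T)\ge2\bar n.$$

By the Chernoff bound, the window is unusable with probability at most $\nu2^Je^{-\bar n/4}\le\delta$. For large $K$, we can thus fix a reservation with $\tau_U$ unreserved upper windows and $\tau_L$ usable lower windows, where

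$$\tau_U+\tau_L\ge(2-3\delta)K/\Lambda. \tag{10}$$

Take $L$ CBs and $\tau_U+\tau_L$ copies of the base scheme, with disjoint information bits. Assign each copy to one of these windows, and put its $t$-th tile in that window of CB $t$. Set all remaining inputs to zero.

*Decoding.* An upper tile contains only its own slots and zeros. We therefore first run Algorithm 2 on all upper copies in step, with one call to CB $t$ serving tile $t$ of every copy. A lower tile contains only its own slots, zeros, and bits of upper copies. We then run Algorithm 2 on all lower copies. By Lemma 4(c), $k=O(\ell^3/\epsilon)$.

A copy has at most $N(D+Q)$ slots, so a failed upper copy can spoil at most that many lower copies. Lemma 4(b) gives

$$P_b\le[1+N(D+Q)]\,N(3/4)^Q\le\Delta,$$

since $Q\ge\delta^{-2}$ and $\ln N=O(\ell^4/\delta)$.

*Rate.* On average, $2\theta KL=2\mu LK/\Lambda$ parity bits are received. By (9) and (10), this is at most $(1+10\delta)\epsilon(\tau_U+\tau_L)N$. The full code has $(\tau_U+\tau_L)N$ information bits, so (2) holds. ∎

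With $\rho=1$, Theorem 2 concerns unpunctured turbo codes whose rate is lowered only by sharing and zero padding. Their ratio of rate to capacity tends to one as $\epsilon\to1$. Letting $\rho\to0$ instead achieves capacity at every fixed $\epsilon$. In both cases, Theorem 1 applies to the same encoder and the same puncturing, so the exponential saving in calls is due to the placement.

### B. Codes with Designed Puncturing

At fixed $\epsilon$, the heavy puncturing in Theorem 2 makes the trellis length per information bit polynomial in $1/\Delta$. Padded stages and a designed puncturing pattern remove this cost.

**Theorem 3.** *Fix the encoder and $\epsilon\in(0,1)$. For all sufficiently small $\Delta$, every $K\ge(10/\Delta)^2$ and every interleaver, there is a $\Delta$-good scheme in which each CB is called $O(\log^4(1/\Delta))$ times and*

$$\omega=O(\log^7(1/\Delta)).$$

*The scheme punctures all lower parity bits and a CB-dependent set of upper parity bits. The constants depend only on the encoder and $\epsilon$.*

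*Proof.* All tiles lie in upper trellises. Cells consist of consecutive slots, and exactly the parity bits in the gaps are sent.

A stage tile has gaps of length one, and $J$ is the least integer with $\mu=2^J(1-\epsilon)\ge\nu/\delta$. Lemma 3(c) gives (6). A clean-up tile has $J=1$ and two gaps of length $\nu$, so we may take $c_0=(1-\epsilon)^{2\nu}$.

Let $p_*=\delta^2$ and $Q=\ell^5$, and let $\bar n$ be the least power of two with $\bar n\ge2D\ell'$. Then

$$J,G=O(\ell),\qquad D=O(\ell^2),\qquad \bar n=O(\ell^3),\qquad \ln N=O(\ell^4).$$

By Lemma 4(b), the failure probability is $e^{-\Omega(\ell^5)}\le\Delta$. By Lemma 4(a), the expected number of received parity bits is at most

$$\frac{\epsilon N}{1-4\delta}+32\nu\ell^5\delta^2N\le(1+\Delta)\epsilon N,$$

so (2) holds.

There are $O(N/2^J)$ stage tiles. Each has length $O(2^J\ell^3)$ and is called $O(\ell^4)$ times, which makes $O(\ell^7N)$ processed sections. A clean-up tile has length at most $(2\nu+1)n'$ and is called once, so these tiles add $O(QN)$.

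Every tile has length at most $\delta^{-2}\le K$. A CB can hold $\lfloor K/\Lambda\rfloor$ copies of a tile of length $\Lambda$, and these fill at least half of it. Take a number of copies of the base scheme that is divisible by all these counts. Fill each CB with copies of one tile, and decode all copies in step, with one turbo iteration per call. The unused positions and the lower BCJR passes increase the work by a factor of at most four. ∎

Table I collects the bounds. By Corollary 1 and Theorem 3, the least possible work is $(\log(1/\Delta))^{\Theta(1)}$.

**Table I. Cost of a $\Delta$-good scheme at fixed $\epsilon$**

| Placement | Puncturing | Bound | Result |
|---|---|---|---|
| Uniform, $K\to\infty$ | None or random | $k,\ \omega=\Omega(1/\Delta)$ | Theorem 1 |
| Chosen | Random, $\theta\le(\Delta/10)^{10}$ | $k=O(\log^3(1/\Delta))$ | Theorem 2 |
| Chosen | Designed | $\omega=O(\log^7(1/\Delta))$ | Theorem 3 |
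| Any | Any fixed pattern | $\omega=\Omega(\log(1/\Delta))$ | Corollary 1 |

**Remark 2.** Algorithm 2 is serial and has a long delay, so these results do not conflict with the flooding bound of [9]. Codes with dedicated erasure decoders already reach capacity at lower complexity [13], [14], [18]. The constraint here is that the only decoding operation is a full call to a given turbo decoder.

## VI. Concluding Remarks

In this paper, we studied information coupling of an unchanged turbo codec on the BEC, with bits shared among arbitrarily many CBs. Under uniform placement and at most random puncturing, no pattern or schedule avoids $\Omega(1/\Delta)$ calls per CB. With chosen positions, and either sufficient puncturing or sufficiently low capacity, polylogarithmically many calls achieve a fraction $1-\Delta$ of capacity.

The constructions use far more CBs than practical systems do, and we have not optimized their exponents. The exact power of the logarithm remains open, as does the gain from placement when each bit enters at most two CBs or when the channel is not a BEC.
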